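# Nonparametric estimation of Lévy jumps under noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-frequency increments are modelled as a Lévy jump part plus independent noise of unknown distribution, with no replicates and no noise-only data. We show that the Lévy measure is identified if the large jumps have all exponential moments and the noise lies in a nonparametric class defined by analytic continuation. The class contains every law with tails lighter than all Poisson tails, the symmetric stable, Student and Laplace laws, and their finite mixtures and convolutions. Under growth bounds of order $\rho\in[1,2]$ on both parts we obtain minimax rates. The case $\rho=2$ admits sub-Gaussian jumps and bounded stochastic volatility. Away from the origin, an ordinary smooth jump density can be estimated as fast as under known $\rho$-stable noise. For the Poisson intensity and the jump distribution function the rate is exactly $(\log\log n)^\beta(\log n)^{-\beta/\rho}$, where $\beta$ is the smoothness index. We also determine, up to a constant in the exponent, the smallest detectable intensity of jumps above a given size.

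*JEL classification:* C13, C14

*Keywords:* Blind deconvolution; Empirical characteristic function; Identification; Lévy process; Rates of convergence; Stable law; Stochastic volatility

## 1. Introduction

A large daily return may be a jump, or an ordinary draw from a heavy-tailed or heteroscedastic background. Methods for low-frequency data usually separate the two by specifying the background. It is Brownian in Belomestny and Reiss (2006) and Gugushvili (2009). In Neumann and Reiss (2009), everything other than drift and Brownian motion counts as a jump.

Chen, Delaigle and Hall (2010) took the background to be symmetric $\alpha$-stable and the jumps to be compound Poisson. For jumps whose characteristic function decays like $|t|^{-\beta}$, they estimated the intensity $\lambda$ and the jump distribution function $F$ at rate $(\log n)^{-\beta/\alpha}$, and the jump density at rate $(\log n)^{-(\beta-1)/\alpha}$. They then replaced the stable law by a more realistic mixture and met an obstacle. Their estimator of $\lambda$ becomes inconsistent, and an example shows that the background can be confounded with the jumps. To estimate $F$ they returned to the stable model. This leaves a basic question: can the jumps be recovered without a parametric model for the background?

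We show that they can, provided the jumps are light tailed. The background may be asymmetric, discrete, heavier tailed than the jumps, and time varying, and its characteristic function may have zeros. We give an identification theorem, with examples showing that its tail conditions cannot be relaxed to a fixed exponential scale. We then find minimax rates. Away from zero, not knowing the background costs nothing in rate. For $\lambda$ and $F$ it adds a factor $(\log\log n)^\beta$ to the rates above, and this factor is unavoidable.

Earlier work on unknown noise uses other kinds of information. Butucea and Matias (2005) and Butucea et al. (2008) treat a noise law with an unknown parameter. Meister (2007) assumes that the noise characteristic function is known near zero, and Delaigle and Hall (2016) rely on symmetric noise. Belomestny (2011) removes an unknown time change by using a multivariate process. The closest papers are Garnier (2024) and Gassiat et al. (2022). The first decompounds under unknown noise by observing many trajectories at two dates, so that the noise cancels in a ratio. The second needs no auxiliary data and, like us, uses analytic continuation and complex zeros, but requires a signal with at least two dependent coordinates. We use one univariate marginal distribution.

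Our argument draws on two classical ideas. The first, from the arithmetic of probability laws (Linnik and Ostrovskii, 1977), is that light-tailed jumps give a zero-free characteristic function which grows doubly exponentially in the complex plane. The second, from value distribution theory (Hayman, 1964), is to remove a zero-free factor by forming a Wronskian. Together they give a stability inequality, Theorem 3.1, from which all our upper bounds follow.

Section 2 gives the model, the identification theorem and the estimator. Section 3 treats convergence rates, testing and optimality. Proofs are in the Appendix. We do not address computation.

## 2. Model and methodology

### 2.1. Model

An increment has the form $X=W+J$, where $W$ and $J$ are independent, and its characteristic function is

$$\phi(t)=A(t)e^{g(t)},\qquad g(t)=ibt+\int\{e^{itx}-1-itx\,I(|x|\le1)\}\,\nu(dx).\tag{2.1}$$

Here $A$ is the characteristic function of the noise $W$, which includes any Brownian or stable component, and $\nu$ is a Lévy measure. In the compound Poisson case $g=\lambda(\chi-1)$, where $\chi$ is the characteristic function of the jump distribution $F$. We write $f=F'$ when the density exists.

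For $K>0$ define the sector

$$S_K=\{z\in\mathbb C:\ |\arg(z-K)|<3\pi/4\}.$$

It avoids the negative real axis and the disc $|z|\le K/\sqrt2$. Let $\mathcal W$ be the class of characteristic functions $A$ whose restriction to $(K,\infty)$, for some $K$, extends to a holomorphic function on $S_K$ that is not identically zero and satisfies

$$\log|A(z)|\le C_\eta e^{\eta|z|}\quad\text{on }S_K,\text{ for every }\eta>0.\tag{2.2}$$

The class contains the following laws.

(a) *Every law with $-\log P(|W|>x)/(x\log x)\to\infty$,* in particular every bounded or sub-Gaussian law. Indeed, $\sup_{x>0}\{(s+1)x-mx\log x\}=me^{(s+1)/m-1}$. Integrating the tail therefore gives $\log Ee^{s|W|}\le C_me^{s/m}$ for every $m$.

(b) *The symmetric stable, Student, gamma, Laplace and normal inverse Gaussian laws.* Their explicit characteristic functions continue to $S_K$ for large $K$, with $\log|A(z)|\le C|z|^2$.

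(c) *Finite mixtures and convolutions of these.* Condition (2.2) is preserved. The characteristic function is analytic on $(0,\infty)$, so it cannot vanish on a half-line.

### 2.2. Identification

**Theorem 2.1.** *Suppose that $A_1e^{g_1}=A_2e^{g_2}$, where $A_1,A_2\in\mathcal W$ and $\int_{|x|>1}e^{s|x|}\nu_j(dx)<\infty$ for all $s>0$ and $j=1,2$. Then $\nu_1=\nu_2$, and the two noise laws agree up to a shift.*

In particular, light-tailed jumps are identified under the finite mixtures of shifted symmetric stable laws proposed in Section 2.4 of Chen et al. (2010). Their example of confounding is an infinite mixture with Poisson weights.

**Remark 1** (*Sharpness*). In (2.2), "every $\eta$" cannot be replaced by one fixed $\eta$, however small. The variable $W=\eta N$, with $N$ Poisson, would then be admissible, and it is itself a sum of jumps.

Nor is one fixed exponential moment of $\nu$ enough, even for bounded noise. Fix $s>0$ and $0<\gamma<e^{-s}$, and let $u$ be the uniform density on $[-1,1]$. Let $W$ have law $(\delta_0+\gamma u)/(1+\gamma)$. Then

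$$\log A(t)=\int(e^{itx}-1)q(x)\,dx,\qquad q=\sum_{k\ge1}(-1)^{k+1}k^{-1}\gamma^ku^{*k},$$

and $\int e^{s|x|}|q|<\infty$. So $W$ plus a compound Poisson variable with Lévy density $q^-$ has the law of a noiseless compound Poisson variable with Lévy density $q^+$. This is the standard construction of a quasi-infinitely divisible law; see Lindner et al. (2018).

### 2.3. Parameter classes and sampling

Fix $\rho\in[1,2]$, $K\ge2$ and $0<\delta\le\frac12$. Let $\mathcal W_\rho$ consist of the characteristic functions that extend holomorphically from $(K,\infty)$ to $S_K$ and satisfy

$$|A(z)|\le\exp(K|z|^\rho)\ \text{ on }S_K,\qquad \max_{K+1\le t\le K+2}|A(t)|\ge\delta.\tag{2.3}$$

An important subfamily is given by

$$A(t)=E\exp(itV-\Gamma|t|^{\alpha}).\tag{2.4}$$

Here $(V,\Gamma,\alpha)$ has any joint distribution such that $0\le\Gamma\le K'$, $1/K'\le\alpha\le\rho$, and $Ee^{s|V|}\le K'\exp(K's^\rho)$ for $s\ge0$. For fixed $K'$ this family is convex, and it lies in $\mathcal W_\rho$ for suitable $K$ and $\delta$. The first part of (2.3) is immediate. If no common $\delta$ existed, Montel's theorem would give a sequence of these functions tending to zero on $(0,\infty)$, contradicting tightness. For $\rho=2$, (2.4) contains all sub-Gaussian laws with given constants, as well as mixtures of stable laws over location, scale and index.

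Let $\mathcal G_\rho$ be the class of exponents $g$ in (2.1) with $|b|\le K$ and

$$\int\min(1,|x|^\rho)\,\nu(dx)\le K,\qquad \int_{|x|>1}e^{s|x|}\nu(dx)\le K\exp(Ks^\rho)\quad(s\ge0).\tag{2.5}$$

For $\rho=2$ the small jumps may have any activity, and the large jumps are sub-Gaussian. For $\rho=1$ the jumps are bounded.

Given $\beta>0$, let $\mathcal G_\rho^{\rm os}$ and $\mathcal G_\rho^{\rm ss}$ be the subclasses in which $g=\lambda(\chi-1)$, $K^{-1}\le\lambda\le K$ and, respectively,

$$|\chi(t)|\le K(1+|t|)^{-\beta},\qquad |\chi(t)|\le K\exp(-|t|^\beta/K).\tag{2.6}$$

These are the ordinary smooth and supersmooth conditions used by Chen et al. (2010).

We assume that $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_j)$ and that

$$E(e^{itX_j}\mid\mathcal F_{j-1})=A^{(j)}(t)e^{g(t)},\qquad \bar A=\frac1n\sum_{j=1}^nA^{(j)}\in\mathcal W_\rho\ \text{ almost surely},\tag{2.7}$$

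where the $A^{(j)}$ are predictable random characteristic functions. This includes independent sampling from (2.1) with $A\in\mathcal W_\rho$.

By convexity of (2.4), it also includes, with $\rho=2$, increments of a Lévy jump process plus an independent continuous Itô process with bounded drift and volatility. No stationarity is needed. The volatility may even respond to jumps in earlier sampling intervals, as long as noise and jumps are conditionally independent within each interval.

### 2.4. Suggested methodology

Put $\hat\phi(t)=n^{-1}\sum_je^{itX_j}$ and

$$Q_n(A,g)=\int_0^{\log n}\big|\hat\phi(t)-A(t)e^{g(t)}\big|^2dt.\tag{2.8}$$

Let $\mathcal G$ be the class of exponents under consideration. Choose $(\hat A,\hat g)\in\mathcal W_\rho\times\mathcal G$ to minimise $Q_n$ to within $1/n$. A measurable choice is obtained by searching a countable set whose functions $Ae^g$ are dense in the class for the $L^2[0,\log n]$ norm. We read off $\hat\nu$, and where appropriate $\hat\lambda$, $\hat F$ and $\hat f$, from $\hat g$. This is a minimum distance method in the spirit of Neumann and Reiss (2009), with the noise fitted jointly.

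To test for jumps, we reject $H_0:\nu=0$ when

$$\inf\{Q_n(A,g):A\in\mathcal W_\rho,\ g(t)=ibt,\ |b|\le K\}\ge\tfrac14n^{-1/2}.\tag{2.9}$$

## 3. Theoretical properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the classes and on fixed quantities named in the statements. Bounds involving $n$ hold for all sufficiently large $n$. Put

$$\epsilon_n=(\log n)^{-1/\rho},\qquad \epsilon_n^*=\epsilon_n\log\log n .$$

### 3.1. Stability of the decomposition

**Theorem 3.1.** *There are constants $M\ge1$, $C$ and $r_0$, depending only on $\rho$, $K$ and $\delta$, with the following property. Let $\phi_j=A_je^{g_j}$, with $A_j\in\mathcal W_\rho$ and $g_j\in\mathcal G_\rho$. If $r\ge r_0$ and*

$$\int_r^{2r}|\phi_1-\phi_2|^2\,dt\le\exp(-Mr^\rho),$$

*then*

$$\sup_{z\in\mathbb C,\ |z|\le r}|g_1(z)-g_2(z)|\le Cr^\rho.\tag{3.1}$$

The right side of (3.1) is large, but the bound holds on a complex disc. There, jumps of size $x$ contribute terms as large as $e^{r|x|}$. So, at resolution $1/r$, the two Lévy measures can differ appreciably only within about $(\log r)/r$ of the origin.

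### 3.2. Properties of the estimators

We first allow infinite activity. Fix an integer $s\ge1$ and a nondegenerate compact interval $\mathcal I$ not containing zero, and define

$$d_s(\nu_1,\nu_2)=\sup\Big\{\Big|\int v\,d(\nu_1-\nu_2)\Big|:\ v\in C^s(\mathbb R),\ \operatorname{supp}v\subset\mathcal I,\ |v^{(s)}|\le1\Big\}.$$

**Theorem 3.2** (*General Lévy measure*). *Take $\mathcal G=\mathcal G_\rho$. Uniformly over models satisfying (2.7) with $g\in\mathcal G$,*

$$E\,d_s(\hat\nu,\nu)\le C\epsilon_n^{\,s}.\tag{3.2}$$

For $\rho=2$ this is $(\log n)^{-s/2}$. Neumann and Reiss (2009) found the same rate, for a similar loss, when the only noise is a Brownian component.

**Theorem 3.3** (*Ordinary smooth jumps*). *Take $\mathcal G=\mathcal G_\rho^{\rm os}$. Uniformly over models satisfying (2.7) with $g\in\mathcal G$,*

$$E|\hat\lambda-\lambda|\le C(\epsilon_n^*)^\beta,\qquad E\sup_x|\hat F(x)-F(x)|\le C(\epsilon_n^*)^\beta.\tag{3.3}$$

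*If $\beta>1$ then also, for each fixed $x_0>0$,*

$$E\sup_x|\hat f(x)-f(x)|\le C(\epsilon_n^*)^{\beta-1},\tag{3.4}$$

$$E\sup_{|x|\ge x_0}|\hat f(x)-f(x)|\le C\epsilon_n^{\beta-1}.\tag{3.5}$$

**Theorem 3.4** (*Supersmooth jumps*). *Take $\mathcal G=\mathcal G_\rho^{\rm ss}$ with $0<\beta\le\rho$. Uniformly over models satisfying (2.7) with $g\in\mathcal G$,*

$$E\big\{|\hat\lambda-\lambda|+\sup|\hat F-F|+\sup|\hat f-f|\big\}\le C\exp\{-c(\log n)^{\beta/\rho}\}.$$

When $\beta=\rho=2$, which covers normal and finite normal mixture jump sizes, the rate is polynomial in $n$ although the noise is unknown. We do not determine the best value of $c$.

### 3.3. Testing for jumps

**Theorem 3.5.** *Fix $x_0>0$ and assume (2.7) with $g\in\mathcal G_\rho$. Consider testing $\nu=0$ against*

$$\nu\{|x|\ge x_0\}\ge\exp\{-\xi x_0(\log n)^{1/\rho}\}.$$

*(i) If $\xi>0$ is sufficiently small, both error probabilities of the test (2.9) tend to zero uniformly.*

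*(ii) If $\xi\ge2^{1/\rho}$ and $K$ is sufficiently large, then for every test the sum of the two maximal error probabilities is at least $1-1/n$.*

### 3.4. Optimality

**Theorem 3.6.** *Let the data be independent with characteristic function (2.1), where $A\in\mathcal W_\rho$ and $g$ lies in the class specified in Theorem 3.2 or 3.3. Let $K$ be sufficiently large, depending on $\rho$, $\beta$, $x_0$ and $\mathcal I$.*

*(i) Each rate in (3.2)–(3.5) is, up to a constant factor, a lower bound for the maximal risk of every estimator.*

*(ii) For (3.2) and (3.5) the lower bound holds even if it is known that $A(t)=\exp(-\sigma|t|^\rho)$, for any fixed $\sigma>0$.*

By (ii), away from the origin the rate over the whole noise class equals the rate for one known stable law. The bounds of Chen et al. (2010) for stable noise contain no $\log\log n$, so that factor in (3.3) and (3.4) is due to not knowing the noise. The proof shows its source. A compound Poisson variable with intensity $(\epsilon_n^*)^\beta$ and jumps of size a small multiple of $\epsilon_n^*$ becomes an admissible noise after a change on an event of probability at most $n^{-2}$.

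## Appendix. Proofs

### A.1. Auxiliary results

We use four classical facts.

**(F1)** *Two-constants theorem* (Ransford, 1995, Section 4.3). Let $U$ be a bounded domain, $U_0\subset U$ a compact set, and $D\subset U$ a nondegenerate closed segment or disc. There is $\theta\in(0,1]$, depending only on these sets, such that $\sup_{U_0}|\Phi|\le e^H(\sup_D|\Phi|)^\theta$ whenever $\Phi$ is holomorphic on $U$, $H\ge0$ and $|\Phi|\le e^H$.

**(F2)** *Cartan's estimate* (Levin, 1980, Chapter I, Theorem 11). Let $\Phi$ be holomorphic on $|z|\le2eR$, with $\Phi(0)=1$ and $|\Phi|\le e^H$, and let $0<\eta\le1$. Then $\log|\Phi|\ge-\{2+\log(3e/(2\eta))\}H$ on $|z|\le R$, outside discs whose radii sum to at most $4\eta R$.

**(F3)** *Borel–Carathéodory inequality.* If $h$ is entire, $h(0)=0$ and $r<R$, then $\max_{|z|\le r}|h|\le2r(R-r)^{-1}\max_{|z|=R}\Re h$.

**(F4)** An entire function of zero exponential type that is bounded on $\mathbb R$ is constant (Boas, 1954, Section 6.2).

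From now on let

$$U=\{\tfrac14<|\zeta|<4,\ |\arg\zeta|<\tfrac{2\pi}3\},\qquad U_0=\{\tfrac12\le|\zeta|\le2,\ \Re\zeta\ge0\}.$$

For large $r$, all points within distance 1 of $rU$ lie in $S_K$.

**Lemma A.1.** *Let $\Phi_1,\Phi_2$ be holomorphic on $U$, with $|\Phi_j|\le e^H$ and $\sup_{U_0}|\Phi_j|\ge e^{-H}$. There is $\varrho\in[\frac32,2]$ such that $|\Phi_1|,|\Phi_2|\ge e^{-CH}$ on the semicircle $\{|\zeta|=\varrho,\ \Re\zeta\ge0\}$. The constant $C$ is absolute.*

**Proof.** Fix $d>0$ so that discs of radius $20d$ centred in $U_0$ lie in $U$. Cover $U_0$ by finitely many closed discs $D_l$ of radius $d$ centred in $U_0$. By (F1), each $D_l$ contains a point $\zeta_{lj}$ with $|\Phi_j(\zeta_{lj})|\ge e^{-CH}$.

Apply (F2) to $\Phi_j(\zeta_{lj}+\cdot)/\Phi_j(\zeta_{lj})$ with $R=2d$. Take $\eta$ to be an absolute constant so small that the exceptional radii, summed over all $l$ and $j$, total less than $\frac18$. Outside the exceptional discs, $|\Phi_j|\ge e^{-CH}$ on $U_0$. The values of $\varrho$ for which the circle $|\zeta|=\varrho$ meets an exceptional disc have measure less than $\frac14$. So some $\varrho\in[\frac32,2]$ avoids them. ∎

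**Lemma A.2.** *If $A\in\mathcal W_\rho$, then $\sup_{rU_0}\log|A|\ge-Cr^\rho$ for all $r\ge r_0$, with $C$ and $r_0$ depending only on the class. If $A\in\mathcal W$ and $\eta>0$, then $\sup_{rU_0}\log|A|\ge-e^{2\eta r}$ for all large $r$.*

**Proof.** Choose $t_*\in[K+1,K+2]$ with $|A(t_*)|\ge\delta$. In the second case this is possible for some $\delta>0$, because $A\not\equiv0$. We have $\log|A(z)|\le\gamma(|z-K|)$, where $\gamma(u)=C(1+u^\rho)$ in the first case and $\gamma(u)=Ce^{\eta u}$ in the second.

The function $\log|A(K+w^{3/2})|$ is subharmonic and bounded above on the half-disc $\{\Re w>0,\ |w|<R\}$, where $R=r^{2/3}$. Consider harmonic measure at $w_*=(t_*-K)^{2/3}\in[1,2]$. On the diameter, its density at $iy$ is at most that for the half-plane, and hence at most $C/(1+y^2)$. On the semicircle, odd reflection expresses its density in the angle $\vartheta$ as a difference of two Poisson kernels of the disc. For $R\ge4$ this difference lies between two positive constant multiples of $R^{-1}\cos\vartheta$.

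Let $-\Lambda$ be the maximum of the function on the arc $|w|=R$, $|\vartheta|\le\pi/4$. We may suppose $\Lambda>0$. Subharmonicity gives

$$\log\delta\le C\int_0^R\frac{\gamma(y^{3/2})}{1+y^2}\,dy+\frac{C\gamma(r)}R-\frac{c\Lambda}R .$$

In the first case the integral is $O(R^{3\rho/2-1})$, since $3\rho/2>1$. Hence $\Lambda\le Cr^\rho$. In the second case $\Lambda\le Cre^{\eta r}$. For large $r$, the map $w\mapsto K+w^{3/2}$ sends the arc into $rU_0$. ∎

### A.2. Proof of Theorem 2.1

Choose one $K$ that serves for both $A_1$ and $A_2$. The function $h=g_1-g_2$ is entire, and

$$h(0)=0,\qquad \Re h(-\bar z)=\Re h(z).\tag{A.1}$$

By analytic continuation, $A_2=A_1e^h$ on $S_K$.

Fix $\eta>0$. By (2.2) and Lemma A.2, for large $r$ the functions $A_j(r\,\cdot)$ satisfy the hypotheses of Lemma A.1 with $H=e^{5\eta r}$. So $\Re h=\log|A_2/A_1|\le Ce^{5\eta r}$ on the right half of a circle $|z|=\varrho r$, with $\varrho\ge\frac32$. By (A.1) this holds on the whole circle. Then (F3) gives $\max_{|z|\le r}|h|\le Ce^{5\eta r}$. As $\eta$ is arbitrary, $h$ has zero exponential type, and so has $h''$.

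On the real line,

$$h''(t)=-\int e^{itx}x^2(\nu_1-\nu_2)(dx)$$

is bounded, so it is constant by (F4). The finite signed measure $x^2(\nu_1-\nu_2)$ is therefore concentrated at zero, where it has no mass. Hence $\nu_1=\nu_2$, and $A_2(t)=A_1(t)e^{i(b_1-b_2)t}$ for all real $t$. ∎

### A.3. Proof of Theorem 3.1

Put $H=r^\rho$, $h=g_1-g_2$ and $\Delta=\phi_2-\phi_1$. In this proof the constants $C$ do not depend on $M$. By (2.5), each $g_j$ is entire and

$$|g_j(z)|\le\exp\{C(1+|z|^\rho)\}\ \ (z\in\mathbb C),\qquad -C(1+|t|^\rho)\le\Re g_j(t)\le0\ \ (t\in\mathbb R).\tag{A.2}$$

By Cauchy's estimates, $A_j$, $g_j$ and their first two derivatives are bounded by $e^{CH}$ on $rU$. Define

$$G=A_1A_2'-A_1'A_2-h'A_1A_2=e^{-g_1-g_2}(\phi_1\Delta'-\phi_1'\Delta).\tag{A.3}$$

The first expression contains no factor $e^{g_j}$, and shows that $|G|\le e^{CH}$ on $rU$.

*Step 1: $G$ is small.* On $[r,2r]$ we have $|e^{g_j}|\le1$, so $|\phi_j'|,|\phi_j''|\le e^{CH}$ there. On any subinterval of length $a\le1$, Taylor's formula and the equivalence of norms on linear functions give

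$$\sup(|\Delta|+|\Delta'|)\le C\big(a^{-3/2}\|\Delta\|_2+a\sup|\Delta''|\big).$$

Taking $a=e^{-MH/5}$ yields $|\Delta|+|\Delta'|\le e^{(C-M/5)H}$ on $[r,2r]$. By (A.2) and the second expression in (A.3), $G$ satisfies a bound of the same form there. Applying (F1) to $G(r\,\cdot)$ with $D=[1,2]$, we obtain

$$|G|\le\exp\{(C-\theta M/5)H\}\quad\text{on }rU_0,\tag{A.4}$$

with $\theta$ absolute.

*Step 2: division by $A_1A_2$.* By Lemmas A.1 and A.2 there is $\varrho\in[\frac32,2]$ such that

$$e^{-CH}\le|A_j|\le e^{CH}\quad\text{on }\Sigma=\{|z|=\varrho r,\ \Re z\ge0\}.\tag{A.5}$$

Fix $M$ so large that (A.4) and (A.5) imply

$$\Big|\frac{A_2'}{A_2}-\frac{A_1'}{A_1}-h'\Big|=\frac{|G|}{|A_1A_2|}\le e^{-H}\quad\text{on }\Sigma.$$

Integrate along $\Sigma$ from the real point $\varrho r$ and take real parts. This shows that $\Re h-\log|A_2/A_1|$ differs from its value at $\varrho r$ by at most $\pi re^{-H}$.

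Now $|\Re h(\varrho r)|\le CH$ by (A.2), and $|\log|A_2/A_1||\le CH$ on $\Sigma$ by (A.5). Hence $\Re h\le CH$ on $\Sigma$. By (A.1) the same holds on the whole circle, and (F3) gives (3.1). ∎

### A.4. Proofs of Theorems 3.2–3.4 and 3.5(i)

Put $\phi=\bar Ae^g$ and $r=\{(\log n)/(2M)\}^{1/\rho}$. Then $\exp(-Mr^\rho)=n^{-1/2}$, and $2r\le\log n$ for large $n$. Write $\|\cdot\|$ for the norm of $L^2[0,\log n]$.

By (2.7), $\hat\phi(t)-\phi(t)$ is an average of $n$ martingale differences, each with second moment at most 1. Therefore

$$E\|\hat\phi-\phi\|^2\le n^{-1}\log n.\tag{A.6}$$

The definition of the estimator gives $\|\hat Ae^{\hat g}-\phi\|^2\le4\|\hat\phi-\phi\|^2+2/n$. By Markov's inequality and Theorem 3.1, outside an event of probability $O(n^{-1/2}\log n)$,

$$|\hat g(z)-g(z)|\le Cr^\rho\quad\text{for }|z|\le r.\tag{A.7}$$

All our losses are bounded on the relevant classes, so that event contributes negligibly to the risks. We assume (A.7) from now on.

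Let $\ell$ be an even Schwartz function whose Fourier transform $\kappa$ takes values in $[0,1]$, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\ell_\tau(x)=\tau\ell(\tau x)$. Suppose the Fourier transform of a finite signed measure $\mu$ is holomorphic and bounded by $B$ on $|z|<2\tau$. Fourier inversion, Cauchy's estimates and integration by parts then give

$$|(\mu*\ell_\tau)(x)|\le C_jB\tau(1+\tau|x|)^{-j}\quad\text{for every integer }j\ge0.\tag{A.8}$$

**Proof of Theorem 3.2.** The measure $\mu=x^2(\hat\nu-\nu)$ has total variation at most $C$. Its Fourier transform $-(\hat g-g)''$ is bounded by $Cr^{\rho-2}$ on $|z|\le r/2$. For $v$ as in the definition of $d_s$, put $v_0=v/x^2$, and take $\tau=r/4$. Then

$$\int v\,d(\hat\nu-\nu)=\int(v_0-v_0*\ell_\tau)\,d\mu+\int_{\mathcal I}v_0\,(\mu*\ell_\tau)\,dx .$$

The first term is $O(r^{-s})$, because $|v_0^{(s)}|\le C$ and all moments of $\ell$ of positive order vanish. The second is $O(r^{-s})$ by (A.8) with $j$ large, because $0\notin\mathcal I$. ∎

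**Proof of Theorem 3.3.** Now let $\mu=\hat\nu-\nu$. Its Fourier transform is $u=\hat\lambda\hat\chi-\lambda\chi=\hat g-g+\hat\lambda-\lambda$. Thus $|u(z)|\le Cr^\rho$ for $|z|\le r$, and $|u(t)|\le C(1+|t|)^{-\beta}$ on $\mathbb R$. Put $\tau=r/\log r$, so that $\tau^{-1}\asymp\epsilon_n^*$. We claim that

$$|u(z)|\le C\tau^{-\beta}\quad\text{for }|z|\le2\tau.\tag{A.9}$$

Using the principal square root, define

$$\omega(z)=r^{-2}\,\Re(z^2)+2r^{-1}\,\Re\sqrt{\tau^2-z^2}.$$

This function is continuous on $|z|\le r$, harmonic off the real slits $\tau\le|t|\le r$, and nonnegative on the slits. Write $y=\Im z$. Since $\Re\sqrt{\tau^2-z^2}\ge\Re\sqrt{-z^2}=|y|$, on the circle $|z|=r$ we have $\omega\ge1-2y^2/r^2+2|y|/r\ge1$. Therefore

$$\log|u|\le\log(C\tau^{-\beta})+(\rho+\beta)(\log r)\,\omega$$

on the boundary of the slit disc. By the maximum principle the inequality holds throughout the disc. For $|z|\le2\tau$ we have $\omega\le C/\log r$, which proves (A.9).

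It follows that $|\hat\lambda-\lambda|=|u(0)|\le C\tau^{-\beta}$. By (A.8) and (A.9), $\mu*\ell_\tau$ has total variation at most $C\tau^{-\beta}$. The measure $\mu-\mu*\ell_\tau$ has no atoms, by (2.6). By the inversion formula, its mass on any interval is bounded in absolute value by

$$C\int_{|t|\ge\tau/2}\frac{|u(t)|}{|t|}\,dt\le C\tau^{-\beta}.$$

So $\sup|\hat\lambda\hat F-\lambda F|\le C\tau^{-\beta}$. Since $\hat\lambda\ge1/K$, (3.3) follows.

If $\beta>1$, then $\sup|\hat\lambda\hat f-\lambda f|\le\int|u|\le C\tau^{1-\beta}$. As $f$ is bounded, this gives (3.4). For $|x|\ge x_0$, use $\ell_{r/2}$ in (A.8) to obtain

$$|\hat\lambda\hat f(x)-\lambda f(x)|\le C_jr^{\rho+1}(rx_0)^{-j}+\int_{|t|\ge r/4}|u|\le Cr^{1-\beta}$$

for $j$ large. Since $|\hat\lambda-\lambda|\le C\tau^{-\beta}=o(r^{1-\beta})$, (3.5) follows. ∎

**Proof of Theorem 3.4.** With $u$ as above, $|u(t)|\le C\exp(-|t|^\beta/K)$ on $\mathbb R$. Apply (F1) to $u(r\,\cdot)$ on the unit disc, with the segment $[\frac14,\frac12]$. This gives $|u(z)|\le Cr^\rho\exp(-cr^\beta)$ for $|z|\le r/2$. Now repeat the deductions made from (A.9), with $\tau=r/4$. All three losses are at most $C\exp(-cr^\beta)$. ∎

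**Proof of Theorem 3.5(i).** By (A.6), $\|\hat\phi-\phi\|^2<\frac14n^{-1/2}$ with probability tending to one uniformly. On that event the test accepts whenever $H_0$ is true.

Conversely, suppose the test accepts on that event. Then $\|\phi-\phi_0\|^2\le n^{-1/2}$ for some null model $\phi_0$. Theorem 3.1, evaluated at $z=\pm ir$, gives

$$2\int\{\cosh(rx)-1\}\,\nu(dx)=g(ir)+g(-ir)\le Cr^\rho.$$

So $\nu\{|x|\ge x_0\}\le Cr^\rho e^{-rx_0}<e^{-rx_0/2}$ for large $n$. This excludes the alternative when $\xi\le\frac12(2M)^{-1/\rho}$. ∎

### A.5. Proofs of Theorems 3.5(ii) and 3.6

We use the two-point method. Suppose two laws for a single observation are at total variation distance $\varepsilon$. Then the error probabilities of any test between them sum to at least $1-n\varepsilon$. Also, any estimator has maximal risk at least $\frac12(1-n\varepsilon)$ times the distance between the two target values.

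All exponents below are compound Poisson, $g(t)=\int(e^{itx}-1)\nu(dx)$. Let $\nu_0$ be a fixed probability measure with a $C^\infty$ density supported in $[1,2]$.

**Lemma A.3.** *Let $Y$ be compound Poisson with intensity $\eta\le\frac14$ and jumps in $(0,a]$. Suppose that*

$$s_0:=a^{-1}\log(1/\eta)\ge(2\log n)^{1/\rho}.$$

*Then there is a variable $Y^*$, with characteristic function in $\mathcal W_\rho$, such that $P(Y\ne Y^*)\le n^{-2}$.*

**Proof.** Let $N$ be the number of jumps, $k=\lfloor2\log n/\log(1/\eta)\rfloor$, and $Y^*=Y\,I(N\le k)$. Then $P(N>k)\le\eta^{k+1}\le n^{-2}$.

For $0\le y\le s_0$ we have $Ee^{yY^*}\le\exp(\eta e^{ay})\le e$. For $y>s_0$ we use $Y^*\le ka\le2(\log n)/s_0$ to get

$$\log Ee^{yY^*}\le2(\log n)\,y/s_0\le2(\log n)(y/s_0)^\rho\le y^\rho.$$

Since $|z|\ge1$ on $S_K$, the first part of (2.3) holds. The second holds because $|Ee^{itY^*}|\ge1-2\eta\ge\delta$. ∎

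**Proof of Theorem 3.5(ii).** Apply Lemma A.3 with jumps equal to $x_0$ and $\eta=\exp\{-x_0(2\log n)^{1/\rho}\}$. The model $W=0$, $J=Y$ lies in the alternative. The model $W=Y^*$, $J=0$ lies in the null. They are within total variation $n^{-2}$. ∎

**Lower bounds for (3.3) and (3.4).** Let $q$ be a $C^\infty$ probability density supported in $[0,1]$. Put

$$a=\beta\epsilon_n^*/6,\qquad \eta=a^\beta,\qquad q_a(x)=a^{-1}q(x/a).$$

For large $n$ we have $\log(1/\eta)\ge(\beta/3)\log\log n$. Hence $s_0\ge2(\log n)^{1/\rho}$, and Lemma A.3 applies to the variable $Y$ with Lévy density $\eta q_a$.

Compare the model with $W=Y^*$ and $\nu=\nu_0$ to the model with $W=0$ and $\nu=\nu_0+\eta q_a$. They are within total variation $n^{-2}$. The Fourier transform of $\eta q_a$ is bounded by

$$Ca^\beta(1+a|t|)^{-\beta}\le C(1+|t|)^{-\beta},$$

so both exponents lie in $\mathcal G^{\rm os}_\rho$ when $K$ is large.

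The intensities differ by $a^\beta$. The distribution functions differ by $a^\beta/(1+\eta)$ at $x=\frac12$. The densities differ by at least $a^{\beta-1}/(1+\eta)$ somewhere in $[0,a]$. This proves the three lower bounds.

**Lower bounds for (3.2) and (3.5).** Take $A(t)=\exp(-\sigma|t|^\rho)$. For small $\sigma$ this belongs to $\mathcal W_\rho$, so it suffices to prove part (ii) of Theorem 3.6. As in Fan (1991) we use a high-frequency perturbation, localised here so that (2.5) holds.

Let $k=2\lceil4\log n\rceil$ and $r=D(\log n)^{1/\rho}$, where $D$ is a large constant. Let $m$ be the density of a sum of $k$ independent variables, uniform on $[-8/r,8/r]$. Its variance is $64k/(3r^2)$. Its Fourier transform $m^{\rm Ft}(t)=\{\sin(8t/r)/(8t/r)\}^k$ is nonnegative, and

$$m^{\rm Ft}(t)\le e^{-kt^2/r^2}\ \ (|t|\le r/4),\qquad m^{\rm Ft}(t)\le\{r/(8|t|)\}^k\le2^{-k}\ \ (|t|\ge r/4).\tag{A.10}$$

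For $x>0$ we have $\log(x^{-1}\sinh x)\le\min(x,x^2)\le x^\rho$. So, if $D$ is large,

$$\int e^{yx}m(x)\,dx\le\exp\{k(8|y|/r)^\rho\}\le\exp(|y|^\rho)\quad(y\in\mathbb R).\tag{A.11}$$

Let $\Pi$ be a symmetric probability measure on $\{1\le|v|\le2\}$, and put $p(x)=\int e^{-ivx}\Pi(dv)$. Then $p$ is real, $|p|\le1$ and $p(0)=1$. For $0<\eta\le1$ and a fixed point $x_1$, define

$$\nu_1=\nu_0+\eta\,m(x-x_1)\,dx,\qquad \nu_2=\nu_1+w(x)\,dx,\qquad w(x)=\eta\,m(x-x_1)\,p\{r(x-x_1)\}.$$

Both measures are nonnegative, with mass in $[1,3]$. By (A.11) their exponents belong to $\mathcal G_\rho$ when $K$ is large. Moreover,

$$|w^{\rm Ft}(t)|\le\eta\int m^{\rm Ft}(t-rv)\,\Pi(dv),\tag{A.12}$$

which is at most $2^{-k}$ for $|t|\le r/2$.

On that range $|e^{g_1}-e^{g_2}|\le|g_1-g_2|\le2^{1-k}$. Consequently, for large $D$,

$$\int|\phi_1-\phi_2|^2\le C4^{-k}+C\exp\{-\sigma(r/2)^\rho\}\le Cn^{-10}.$$

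Under both models $E|X|^{1/2}\le C$. Use Parseval's identity and the Cauchy–Schwarz inequality on $[-n^5,n^5]$, and Markov's inequality outside it. The total variation distance is then $O(n^{-5/2})$. It remains to separate the targets.

*For (3.2),* take $\eta=1$, $p=\cos$, and $x_1$ the midpoint of $\mathcal I$. Let $v_1$ be smooth, supported in $\mathcal I$, with $0\le v_1\le1$ and $v_1=1$ on the middle half of $\mathcal I$. For small $c$, the function

$$v(x)=cr^{-s}v_1(x)\cos\{r(x-x_1)\}$$

is admissible in $d_s$. By (A.10), $\int m(x)\cos^2(rx)\,dx\to\frac12$. For large $D$, Chebyshev's inequality shows that $m(\cdot-x_1)$ puts mass at most $\frac14$ outside the middle half of $\mathcal I$. Hence $d_s(\nu_1,\nu_2)\ge\int vw\ge cr^{-s}$.

*For (3.5),* let $\Pi$ have a bounded density, and take $x_1=x_0$ and $\eta=r^{1-\beta}/m(0)$. The maximum of $m$ is at zero, so Chebyshev's inequality gives $m(0)\ge cr/\sqrt k$. Thus $\eta\le C\sqrt k\,r^{-\beta}\to0$, because $\beta>1$ and $k\le r^2$.

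We check the ordinary smooth condition. For $|t|\le r/4$, (A.10) gives

$$\eta\,m^{\rm Ft}(t)(1+|t|)^\beta\le C\sqrt k\,r^{-\beta}(1+r/\sqrt k)^\beta\le C.$$

For $|t|\ge r/4$ the same quantity is at most $C2^{-k}r^\beta\le C$. Since $\int m^{\rm Ft}=2\pi m(0)$, (A.12) gives $|w^{\rm Ft}|\le C\eta m(0)/r=Cr^{-\beta}$, which suffices for $|t|\le4r$. For $|t|>4r$, (A.10) and (A.12) give $|w^{\rm Ft}(t)|\le\{r/(4|t|)\}^k\le C|t|^{-\beta}$. Both exponents therefore lie in $\mathcal G_\rho^{\rm os}$ when $K$ is large.

The two Lévy densities differ at $x_0$ by $w(x_0)=r^{1-\beta}$, while the two intensities differ by at most $2^{-k}$. So $|f_1(x_0)-f_2(x_0)|\ge cr^{1-\beta}$. Since $r^{-1}\asymp\epsilon_n$, Theorem 3.6 is proved. ∎
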